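# Split Group Knockoffs by Reflection: A Short Proof of False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Group Knockoffs (Chen et al., 2026) control the group-level false discovery rate (FDR) when sparsity holds after a linear transformation of the regression coefficients. The published proof passes through independent Bernoulli signs, an auxiliary ratio of null counts and a reverse-time stopping inequality. We give a self-contained proof that uses none of these. We negate one block of a Gaussian vector and count the groups that are selected when their own block is negated. One deterministic inequality then gives both the FDR and the modified FDR bound, for every nominal level and every splitting parameter. The proof allows ties and non-unique solution paths. It also covers multivariate responses, screening, and a statistic whose magnitude depends on its sign.

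## 1. Introduction

Many selection problems concern groups of linear contrasts. One may ask which language models deviate from a reference model, or which adjacent brain regions degenerate differently. Chen et al. (2026) introduced the *Split Group Knockoff* (SGK) procedure for such problems. Their main theorem states that it controls the group-level FDR in finite samples.

The proof is indirect because a split knockoff is not exchangeable with its original. It first shows that the null signs are conditionally independent and biased downward. It then bounds the FDR by a multiple of the expected ratio of positive to negative null counts. Finally, it sorts the statistics and controls this ratio by a stopping-time inequality from Barber & Candès (2019).

We work directly with the false discovery proportion. Given the first part of the data, SGK is a function of one Gaussian vector. Let $\widehat S^{(l)}$ be its output when block $l$ of this vector is negated, and let $L=\{l:l\in\widehat S^{(l)}\}$. At level $q$ and offset $a\in\{0,1\}$, every realization satisfies
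$$
|L|\le q\,|\widehat S^{(l)}|+1-a\qquad\text{for all }l\in L .
$$
Negating a null block preserves the distribution, so the theorem follows by summing reciprocals.

The paper makes three contributions.

- It proves both parts of the theorem at once, from Gaussian symmetry, the parallelogram law and one count. No earlier result on FDR control is invoked.
- It treats ties, and it proves the regularity of the solution path that the published argument takes for granted.
- It shows that the same proof covers the signed-maximum statistic, which needed a separate argument even without groups.

## 2. Related Work

The knockoff filter and its supermartingale analysis are due to Barber & Candès (2015), and its group version to Dai & Barber (2016). Barber & Candès (2019) allowed biased null signs, by studying the signs of the Gaussian contrasts between features and knockoffs. Cao et al. (2024) introduced split knockoffs, and Chen et al. (2026) extended their analysis to groups. The reduction to a Gaussian vector with independent coordinates comes from these last two papers and is rederived here.

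The shortest earlier route we know replaces the supermartingale by the leave-one-out argument of Barber et al. (2020, Theorem 2). Zhang (2026, Proposition 3) states the version for biased signs. That route still needs the conditional law of the signs and the auxiliary ratio. Our proof belongs to the same family. In particular, the observation that different single flips have the same tail counts underlies Lemma 6 of Barber et al. (2020). Soloff (2026, Lemma 3) also sums over coordinates that would be chosen after a flip, to control the boundary FDR of a different filter under fair signs.

The simplification here comes from two changes. Reflecting the Gaussian vector removes all conditional sign probabilities. Comparing $|L|$ directly with the sizes of the selected sets removes the auxiliary ratio and the manipulation of its denominators. Table 1 compares the routes.

*Table 1. Steps needed after the common reduction to a Gaussian vector.*

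| Step | Published route | Leave-one-out route | This paper |
|---|---|---|---|
| Geometry | Half-space lemma for subgradients | Same | Parallelogram law |
| Law of the signs | Independent biased Bernoulli variables | Conditional sign odds | Not needed |
| Ratio of null counts | Needed | Needed | Not needed |
| Adaptive threshold | Sorting, reverse filtration, stopping inequality | Leave-one-out thresholds, pairwise equality lemma, re-indexed denominators | One count at one threshold |

## 3. Split Group Knockoff

Let $X\in\mathbb R^{n\times p}$ and $D\in\mathbb R^{m\times p}$ be fixed, and let
$$
y=X\beta^*+\varepsilon,\qquad \gamma^*=D\beta^*,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n). \tag{1}
$$
The indices $1,\dots,m$ are partitioned into $k$ groups, and $\gamma_l$ denotes block $l$ of $\gamma\in\mathbb R^m$. The null groups are $S_0=\{l:\gamma_l^*=0\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\gamma\|_{\rm group}=\sum_l\|\gamma_l\|$.

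### 3.1. Procedure and FDR Control

We recall the procedure of Chen et al. (2026). Fix $\nu>0$. Independently of the noise, split the data into $\mathcal D_1=(X_1,y_1)$ and $\mathcal D_2=(X_2,y_2)$, of sizes $n_1$ and $n_2\ge m+p$.

*Step I. Estimation on $\mathcal D_1$.* For $\lambda>0$, let $\beta(\lambda)$ be the $\beta$-part of a minimizer of
$$
\frac1{2n_1}\|y_1-X_1\beta\|^2+\frac1{2\nu}\|D\beta-\gamma\|^2+\lambda\|\gamma\|_{\rm group}. \tag{2}
$$
Any measurable choice of minimizers is allowed. Alternatively, let $\beta(\lambda)$ be constant in $\lambda$, equal to an estimator cross-validated on $\mathcal D_1$.

*Step II. Selection on $\mathcal D_2$.* Set
$$
\widetilde y=\begin{pmatrix}y_2/\sqrt{n_2}\\0_m\end{pmatrix},\qquad
A_\beta=\begin{pmatrix}X_2/\sqrt{n_2}\\D/\sqrt\nu\end{pmatrix},\qquad
A_\gamma=\begin{pmatrix}0_{n_2\times m}\\-I_m/\sqrt\nu\end{pmatrix}. \tag{3}
$$
Without using $y_2$, choose $s\in\mathbb R_+^m$ and a knockoff copy $\widetilde A_\gamma$ with
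$$
A_\beta^\top\widetilde A_\gamma=A_\beta^\top A_\gamma,\qquad
\widetilde A_\gamma^\top\widetilde A_\gamma=A_\gamma^\top A_\gamma,\qquad
A_\gamma^\top\widetilde A_\gamma=A_\gamma^\top A_\gamma-\operatorname{diag}(s). \tag{4}
$$
Let $\gamma(\lambda)$ and $\widetilde\gamma(\lambda)$ minimize
$$
\tfrac12\|\widetilde y-A_\beta\beta(\lambda)-A\gamma\|^2+\lambda\|\gamma\|_{\rm group} \tag{5}
$$
over $\gamma$, for $A=A_\gamma$ and $A=\widetilde A_\gamma$ respectively. With $\sup\emptyset=0$ and $\operatorname{sign}(0)=0$, define
$$
Z_l=\sup\{\lambda:\gamma_l(\lambda)\ne0\},\qquad
\widetilde Z_l=\sup\{\lambda:\widetilde\gamma_l(\lambda)\ne0\},\qquad
W_l=Z_l\operatorname{sign}(Z_l-\widetilde Z_l).
$$
Take $a=0$ for SGK and $a=1$ for SGK+. Call $t>0$ *admissible* for $W$ if
$$
a+|\{j:W_j\le-t\}|\le q\,\bigl(1\vee|\{j:W_j\ge t\}|\bigr). \tag{6}
$$
As usual, the threshold $T$ is the least admissible value among the nonzero $|W_j|$, or $+\infty$ if there is none. The output is $\widehat S=\{j:W_j\ge T\}$. Note that $\widehat S\supseteq\{j:W_j\ge t\}$ for every admissible $t$, since rounding $t$ up to the nearest $|W_j|$ changes neither count.

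**Theorem 3.1** (Chen et al., 2026, Theorem 3.1). *Let $q>0$ and $\nu>0$.*

*(i) (**Modified group-FDR of SGK**). If $a=0$, then*
$$
\mathbb E\left[\frac{|\widehat S\cap S_0|}{|\widehat S|+q^{-1}}\right]\le q .
$$

*(ii) (**Group-FDR of SGK+**). If $a=1$, then*
$$
\mathbb E\left[\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1}\right]\le q .
$$

Appendices A.1 and A.2 contain the whole proof. It gives both bounds conditionally on the split and $\mathcal D_1$, and it reads the same under the convention $\operatorname{sign}(0)=-1$.

*Remark 3.2* (Multivariate responses). For a matrix response with independent $\mathcal N(0,\sigma^2)$ errors, use Frobenius norms and inner products. The vector $\zeta$ of Appendix A.1 becomes a matrix with independent columns, each distributed as in the proof of Lemma A.1. Nothing else changes, which gives Theorem C.1 of Chen et al. (2026).

### 3.2. High-Dimensional Extension

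When $n_2<m+p$, one first uses $\mathcal D_1$ to retain coordinates $\widehat S_\beta$ of $\beta$ and $\widehat S_\gamma$ of $\gamma$, at most $n_2$ in total. The procedure is then run on the corresponding submatrices of $X$ and $D$.

**Corollary 3.3** (Chen et al., 2026, Theorem 3.3). *The screened procedure satisfies both bounds of Theorem 3.1 conditionally on $\Upsilon=\{\operatorname{supp}(\beta^*)\subseteq\widehat S_\beta\}$.*

### 3.3. The Signed-Maximum Statistic

The original statistic of Barber & Candès (2015) is $W_l^{\rm BC}=(Z_l\vee\widetilde Z_l)\operatorname{sign}(Z_l-\widetilde Z_l)$. Given $\mathcal D_1$, its magnitude determines its sign, so the conditional sign-odds hypothesis of the leave-one-out route fails. Cao et al. (2024) handle it for singleton groups by an additional comparison of two filtrations. The reflection argument needs no additional step.

**Corollary 3.4.** *Theorem 3.1 remains true with $W^{\rm BC}$ in place of $W$.*

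Both corollaries are proved in Appendix A.3.

## 4. Conclusion

FDR control for Split Group Knockoffs rests on two properties of a single reflection. For a null group, it preserves the distribution. For any group, it turns a positive statistic into a negative one of at least the same size and leaves the other statistics unchanged. A count at one threshold converts these properties into both error bounds.

## A. Proof

### A.1. Proof of Theorem 3.1

Condition throughout on the split, $\mathcal D_1$ and $\widetilde A_\gamma$. Then $\beta(\cdot)$ is fixed and $y_2\sim\mathcal N(X_2\beta^*,\sigma^2I_{n_2})$. Put
$$
b(\lambda)=D\beta(\lambda)/\nu,\qquad \zeta=\widetilde A_\gamma^\top\widetilde y .
$$
By (3) and (4), both designs in (5) satisfy $A^\top A=I_m/\nu$ and $A^\top A_\beta=-D/\nu$. Also $A_\gamma^\top\widetilde y=0$. Up to a constant, (5) is therefore
$$
\sum_l\Bigl\{\frac{\|\gamma_l\|^2}{2\nu}-\langle c_l,\gamma_l\rangle+\lambda\|\gamma_l\|\Bigr\},
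$$
with $c=b(\lambda)$ for $A_\gamma$ and $c=b(\lambda)+\zeta$ for $\widetilde A_\gamma$. Aligning $\gamma_l$ with $c_l$ and minimizing over its length gives the usual group soft-thresholding formula (Yuan & Lin, 2006),
$$
\gamma_l=\nu\,\bigl(1-\lambda/\|c_l\|\bigr)_+\,c_l , \tag{7}
$$
read as $0$ when $c_l=0$. Hence
$$
Z_l=\tau_l(0),\qquad \widetilde Z_l=\tau_l(\zeta_l),\qquad\text{where }\ \tau_l(z)=\sup\{\lambda>0:\|b_l(\lambda)+z\|>\lambda\}.
$$
Thus $\widehat S$ is a function of $\zeta$, and $W_l$ depends only on $\zeta_l$.

Let $\zeta^{(l)}$ be $\zeta$ with block $l$ negated. Let $W^{(l)}$, $T^{(l)}$ and $\widehat S^{(l)}$ be computed from $\zeta^{(l)}$, and set
$$
L=\{l:l\in\widehat S^{(l)}\}.
$$

*Proof of Theorem 3.1.* By Lemma A.1 below, $\widehat S^{(l)}$ has the law of $\widehat S$ for each $l\in S_0$. Therefore, with $0/0=0$,
$$
\mathbb E\left[\frac{|\widehat S\cap S_0|}{q|\widehat S|+1-a}\right]
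=\sum_{l\in S_0}\mathbb E\left[\frac{\mathbf 1\{l\in\widehat S\}}{q|\widehat S|+1-a}\right]
=\mathbb E\left[\sum_{l\in S_0\cap L}\frac1{q|\widehat S^{(l)}|+1-a}\right]\le1,
$$
because each term of the last sum is at most $1/|L|$ by Lemma A.3. Multiplying by $q$ gives (i) when $a=0$ and (ii) when $a=1$. $\square$

We now prove the lemmas. Only the first involves probability.

**Lemma A.1** (Symmetry). *If $l\in S_0$, then $\zeta^{(l)}$ has the law of $\zeta$.*

*Proof.* Since $\mathbb E\widetilde y=A_\beta\beta^*+A_\gamma\gamma^*$, (4) gives
$$
\mathbb E\zeta=-D\beta^*/\nu+\bigl(I_m/\nu-\operatorname{diag}(s)\bigr)\gamma^*=-\operatorname{diag}(s)\gamma^*.
$$
Let $U$ be the first $n_2$ rows of $\widetilde A_\gamma$ and $V$ the last $m$. By (4), $V=-\sqrt\nu A_\gamma^\top\widetilde A_\gamma$ is diagonal, and hence so is $U^\top U=I_m/\nu-V^\top V$. The Gaussian vector $\zeta=U^\top y_2/\sqrt{n_2}$ thus has independent coordinates, and those in a null block have mean zero. $\square$

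For the next lemma, put $r_l(\lambda)=\min\{\|b_l(\lambda)\|,\lambda\}$. This function is bounded and continuous. That is immediate for a constant path, or any bounded continuous one, and Appendix A.2 checks it for arbitrary minimizers of (2). Since $\|b_l(\lambda)\|>\lambda$ forces $r_l(\lambda)=\lambda$, we have $Z_l<\infty$, and $r_l(Z_l)=Z_l$ whenever $Z_l>0$.

**Lemma A.2** (Reflection). *If $W_l^{(l)}>0$, then $W_l\le-W_l^{(l)}$.*

*Proof.* The hypothesis gives $\tau_l(-\zeta_l)<\tau_l(0)=Z_l=W_l^{(l)}$. So $\zeta_l\ne0$, and $\|b_l(\lambda)-\zeta_l\|\le\lambda$ for all $\lambda>Z_l$. For such $\lambda$, the parallelogram law gives
$$
\begin{aligned}
\|b_l(\lambda)+\zeta_l\|^2-\lambda^2
&=2\|b_l(\lambda)\|^2+2\|\zeta_l\|^2-\|b_l(\lambda)-\zeta_l\|^2-\lambda^2\\
&\ge2\bigl(r_l(\lambda)^2-\lambda^2\bigr)+2\|\zeta_l\|^2 .
\end{aligned}
$$
As $\lambda\downarrow Z_l$, the last expression tends to $2\|\zeta_l\|^2>0$. Hence $\widetilde Z_l>Z_l$, and so $W_l\le-Z_l$. $\square$

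**Lemma A.3** (Count). *Every $l\in L$ satisfies $|L|\le q|\widehat S^{(l)}|+1-a$.*

*Proof.* Let $t=\min_{l\in L}T^{(l)}$, and let $W$ have $P$ entries $\ge t$ and $N$ entries $\le-t$. For $l\in L$ we have $W_l^{(l)}\ge t$, so $W_l\le-t$ by Lemma A.2. Hence $|L|\le N$, and every $W^{(l)}$ with $l\in L$ has exactly $P+1$ entries $\ge t$ and $N-1$ entries $\le-t$. Since $t$ is admissible for one of these vectors, it is admissible for all of them. For each $l\in L$, (6) now gives
$$
|L|\le N\le q(P+1)+1-a\le q|\widehat S^{(l)}|+1-a. \qquad\square
$$

### A.2. Regularity of the Solution Path

Cao et al. (2024) take $\beta(\cdot)$ to be bounded and continuous, and Chen et al. (2026) use right continuity of the paths without proof. To avoid any such assumption, we use the standard continuity of the Lasso residual (see, e.g., Wang et al., 2015) and include its proof.

**Lemma A.4.** *For any choice of minimizers of (2), each $r_l$ is bounded and continuous on $(0,\infty)$.*

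*Proof.* Write (2) as $\frac12\|v-M\theta\|^2+\lambda h(\theta)$, with $\theta=(\beta,\gamma)$ and $h(\theta)=\|\gamma\|_{\rm group}$. Here $v$ and $M$ are $\widetilde y$ and $[A_\beta,A_\gamma]$ of (3), built from $\mathcal D_1$. Let $\theta_\lambda$ be the chosen minimizer and $e_\lambda=v-M\theta_\lambda$.

The $\gamma$-part of $\theta_\lambda$ is optimal for $\beta(\lambda)$, so it is given by (7) with $c=b(\lambda)$. The last $m$ entries of $e_\lambda$ are $(\gamma-\nu b(\lambda))/\sqrt\nu$, whose block $l$ therefore has norm $\sqrt\nu\,r_l(\lambda)$. It suffices to show that $e_\lambda$ is bounded and continuous.

Comparison with $\theta=0$ gives $\|e_\lambda\|\le\|v\|$. Optimality gives $M^\top e_\lambda/\lambda\in\partial h(\theta_\lambda)$. Since $\partial h$ is monotone and $M(\theta_\lambda-\theta_\mu)=e_\mu-e_\lambda$,
$$
0\le\mu\Bigl\langle\frac{e_\lambda}\lambda-\frac{e_\mu}\mu,\;e_\mu-e_\lambda\Bigr\rangle
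=\Bigl(\frac\mu\lambda-1\Bigr)\langle e_\lambda,e_\mu-e_\lambda\rangle-\|e_\mu-e_\lambda\|^2
$$
for all $\lambda,\mu>0$. By Cauchy–Schwarz, $\|e_\mu-e_\lambda\|\le|\mu/\lambda-1|\,\|v\|$. $\square$

### A.3. Proof of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* The retained sets and $\Upsilon$ are determined by $\mathcal D_1$. On $\Upsilon$, the discarded coordinates of $\beta^*$ vanish. So $\mathcal D_2$ follows (1) with the reduced matrices and the parameters $\beta^*_{\widehat S_\beta}$, $\gamma^*_{\widehat S_\gamma}$, and null groups remain null. Appendix A.1 conditions on $\mathcal D_1$ and uses the model only for $\mathcal D_2$, so it applies. Averaging over $\Upsilon$ gives the claim. $\square$

*Proof of Corollary 3.4.* Each $\tau_l(z)$ is finite, because $\|b_l\|=r_l$ is bounded on $(Z_l,\infty)$. Appendix A.1 uses only three properties of the statistic:

- $W_l$ is a function of $(Z_l,\widetilde Z_l)$.
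- If $W_l>0$, then $\widetilde Z_l<Z_l=W_l$.
- If $\widetilde Z_l>Z_l$, then $W_l\le-Z_l$.

The statistic $W^{\rm BC}$ has all three. $\square$
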